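\documentclass{ifacconf}
\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\newcommand{\SO}{\mathtt{SO}(3)}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\begin{frontmatter}

\title{\Large Four smooth scalar attitude measurements are necessary and sufficient for Lipschitz, globally exponential observers of a bounded angular velocity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many smooth scalar functions of the attitude must be measured to estimate the angular velocity of a rigid body without excitation, when the inertia, the torque and a speed bound are known. A locally Lipschitz, uniformly globally exponential observer exists for four explicit measurements, although no four determine the attitude. No such observer exists for three. For each choice of three, and each non-flat body whose inertia lies outside a proper linear subspace, no causal estimator has a worst-case error decaying faster than $1/t$. This order is attained, for every non-flat body, by a suitable choice. For measurements that are linear in the rotation matrix the least number is five, and it is six if only two rows are used.
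\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Attitude controllers that work without a rate gyro often rely on an angular velocity observer, and the design of such observers has been studied at least since \cite{Sal91}. The available solutions fall into two groups. Those of the first group converge without any excitation. They use the whole attitude, as in \cite{BAT16,FB21}, or at least two vector measurements, as in \cite{MP17,Sar20}. Those of the second group use less information and require the motion to be persistently exciting, as does the local single-vector observer of \cite{MP15}.

Our starting point is the continuous, uniformly globally exponential observer of \cite{Sar16}. That work reduces the measurement from the nine entries of the rotation matrix to the six entries of two rows, and it expects a single row to require excitation. We ask how far this reduction can go before uniform exponential convergence is lost. We keep its hypotheses, namely a known inertia, torque and speed bound, and its class of locally Lipschitz observers. The answer is as follows.
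\begin{center}
\begin{tabular}{lc}
Scalar measurements allowed & Least number\\ \hline
linear in two rows of the attitude & 6\\
linear in the attitude & 5\\
smooth in the attitude & 4
\end{tabular}
\end{center}
We also describe what happens below these numbers when arbitrary causal estimators and noise-free data are allowed. In the two linear cases, no estimator has a smaller worst-case error than the constant estimate zero. In the smooth case, and for a non-flat body, three well chosen measurements give a worst-case error of exact order $1/t$. No choice of three gives a better order, except possibly for inertias in a proper linear subspace that depends on the choice.

Compared to the observers of the first group, ours uses measurements from which the attitude cannot be recovered. This is what allows the number four. A continuous one-to-one description of the attitude needs five parameters, see \cite{Hop40,Stu64}, so five is the limit of any method that first reconstructs it. We measure the attitude only up to half-turns about three inertial axes, which do not affect the angular velocity. The resulting quotient is the isoparametric hypersurface of \cite{Car39}, and it fits in $\RR^4$. The observer built on it is a standard one. It combines the invariant-manifold form of \cite{KSA09} with high gain and saturation, as in \cite{EK92}.

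The number four agrees with the theory of \cite{GK01}, in which observability for all inputs is generic when there are more outputs than inputs. That theory does not give the present results, since it perturbs the dynamics as well. The rigid body has an equilibrium at every attitude, and no four outputs make it observable. Moreover, our lower bounds cover every smooth sensor, generic or not. Linear scalar measurements have recently been used for attitude estimation by \cite{MBMH26}, with a gyro and under excitation. Here they lead to the existence problem for essential matrices, studied in computer vision by \cite{ALST17}.

Section~\ref{sec:model} fixes the model and the notions of estimation. Section~\ref{sec:observer} gives the four measurements and their observer. Section~\ref{sec:three} proves the lower bounds for three measurements and constructs the example with error $1/t$. Section~\ref{sec:linear} treats linear measurements, and the last section lists what remains open.

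\section{Model and Measurements}\label{sec:model}

The attitude $R\in\SO$ and the angular velocity $\omega\in\RR^3$, in body axes, obey
\begin{equation}\label{eq:plant}
\dot R=R\omega_\times,\qquad J\dot\omega=(J\omega)\times\omega+\tau,
\end{equation}
where $\omega_\times x=\omega\times x$ and the torque $\tau$ is continuous and known. We write $e_i$ for the standard basis and $r_i=R^Te_i$ for the rows of $R$. The next two assumptions hold throughout.

\begin{hypo}[A.1]
The inertia $J$ is constant, known, symmetric and positive definite.
\end{hypo}
\begin{hypo}[A.2]
A number $\omega_M>0$ with $|\omega|\le\omega_M$ is known.
\end{hypo}

A solution of \eqref{eq:plant} that satisfies A.2 is called a \emph{motion}. A third assumption is used only for the two results on the rate $1/t$.

\begin{hypo}[A.3]
The body is non-flat, that is, $K:=(\tr J)I-2J\succ0$.
\end{hypo}

These are the strict triangle inequalities between the principal moments. They hold for every body that is not contained in a plane. Since $J$ and $K$ commute, they imply $JK\succ0$.

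A \emph{sensor} is a $C^\infty$ map $h:\SO\to\RR^p$, and the measurement is $y=h(R)$. Its Jacobian $G(R)\in\RR^{p\times3}$ is defined by $\dot y=G(R)\omega$.

An \emph{exponential observer} is a system
\[
\dot\xi=f(\xi,y,\tau),\qquad \hat\omega=g(\xi,y),\qquad \xi\in\RR^d,
\]
of any dimension $d$, together with a map $\Theta(R,\omega)\in\RR^d$, with the following properties. The maps $f,g,\Theta$ are locally Lipschitz, $g(\Theta(R,\omega),h(R))=\omega$, and there are $C,\lambda>0$ such that $z:=\xi-\Theta(R,\omega)$ satisfies
\begin{equation}\label{eq:uges}
|z(t)|\le Ce^{-\lambda t}|z(0)|
\end{equation}
for every motion and every $\xi(0)$. Convergence is thus uniform and global. In \cite{Sar16}, $\Theta=(\omega,r_1,r_2)$.

An \emph{estimator} is any rule that assigns a vector $\hat\omega(t)$ to the record of $(y,\tau)$ on $[0,t]$. It needs neither continuity nor finite memory. The best worst-case error that a sensor allows is
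\[
\mathcal E(t):=\inf_{\text{estimators}}\ \sup_{\text{motions on }[0,t]}|\hat\omega(t)-\omega(t)|.
\]
An estimator is \emph{robustly exponential} if there are $C,\lambda>0$ such that, when it receives $y+\nu$ in place of $y$,
\begin{equation}\label{eq:robust}
|\hat\omega(t)-\omega(t)|\le Ce^{-\lambda t}+C(1+\|\tau\|)\|\nu\|
\end{equation}
for every motion and every continuous noise $\nu$. Here $\|\cdot\|$ is the supremum norm, taken over $[0,t]$.

We will use one classical result on the topology of $\SO$.

\begin{fact}[\cite{Hop40}]\label{fact:hopf}
There is no continuous injective map from $\SO\cong\RR P^3$ to $\RR^4$.
\end{fact}

\emph{Problem statement.} Find the least $p$ for which some sensor admits an exponential observer, and find how fast $\mathcal E(t)$ can decay when $p$ is smaller.

\section{Observer design}\label{sec:observer}

Set $P:=r_1r_1^T-r_2r_2^T$. The proposed sensor is
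\begin{equation}\label{eq:h4}
h_4(R):=\frac{(2P_{12},\,2P_{13},\,2P_{23},\,P_{11}-P_{22})}{2-\sqrt3\,P_{33}}.
\end{equation}
Its denominator is positive because $|P_{33}|\le1$.

Call a sensor \emph{regular} if $G$ has rank three everywhere and $G=H\circ h$ for a smooth map $H:\RR^p\to\RR^{p\times3}$. For such a sensor, put $W:=(H^TH)^{-1}H^T$ near the compact set $h(\SO)$. Using cutoff functions, we take $H$ and $W$ smooth and compactly supported on $\RR^p$, without changing them near that set. Let $\operatorname{sat}$ be the projection onto the ball of radius $\omega_M$, and define
\begin{align*}
\Psi(y,w)&:=\big(\mathrm dH(y)[H(y)w]\big)w+H(y)J^{-1}((Jw)\times w),\\
\Phi(y,v)&:=\Psi\big(y,\operatorname{sat}(W(y)v)\big).
\end{align*}
The map $\Phi$ is Lipschitz in $v$, with a constant $L$ independent of $y$. It is also Lipschitz in $y$, uniformly for bounded $v$.

\begin{thm}\label{th:four}
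Assume A.1--A.2. The sensor $h_4$ is regular. For every regular sensor, every $\lambda>0$ and $k=L+\lambda$, the system
\begin{equation}\label{eq:obs}
\begin{aligned}
\dot\xi&=-k\hat v+\Phi(y,\hat v)+H(y)J^{-1}\tau,\\
\hat v&:=\xi+ky,\qquad \hat\omega:=W(y)\hat v
\end{aligned}
\end{equation}
is an exponential observer with rate $\lambda$. Started at $\xi(0)=0$, it is a robustly exponential estimator.
\end{thm}

\begin{pf}
We have $P=R^T\Delta R$ with $\Delta=\operatorname{diag}(1,-1,0)$. Thus $P$ lies in the set $\mathcal S$ of symmetric traceless matrices with $\tr P^2=2$. In the linear coordinates
\[
x=\Big(P_{12},\,P_{13},\,P_{23},\,\tfrac12(P_{11}-P_{22}),\,\tfrac{\sqrt3}{2}P_{33}\Big)
\]
one has $\tr P^2=2|x|^2$, so $\mathcal S$ is the unit sphere of $\RR^5$. Formula \eqref{eq:h4} is the stereographic projection
\[
\varpi(P)=(x_1,x_2,x_3,x_4)/(1-x_5),
\]
a diffeomorphism from $\mathcal S\setminus\{x_5=1\}$ onto $\RR^4$. Let $\Pi$ be its inverse. Since $\dot P=P\omega_\times-\omega_\times P$, we have $G=H\circ h_4$ with
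\[
H(y)w=\mathrm d\varpi(\Pi(y))\big[\Pi(y)w_\times-w_\times\Pi(y)\big].
\]
If $G(R)w=0$, then $w_\times$ commutes with $P$, and so $(Rw)_\times$ commutes with $\Delta$. The diagonal entries of $\Delta$ are distinct, so this skew matrix is diagonal and $w=0$. Hence $h_4$ is regular.

Now take any regular sensor. Along a motion, $v:=\dot y=H(y)\omega$ is bounded, $W(y)v=\omega$, and
\[
\dot v=\Phi(y,v)+H(y)J^{-1}\tau.
\]
With $\Theta:=G(R)\omega-kh(R)$ we obtain $z=\hat v-v$ and
\[
\dot z=-kz+\Phi(y,v+z)-\Phi(y,v).
\]
The function $V=|z|^2$ satisfies $\dot V\le-2\lambda V$, which gives \eqref{eq:uges}.

When the observer receives $y+\nu$, keep $z=\xi-\Theta(R,\omega)$. Then $\hat v=v+z+k\nu$ and
\begin{align*}
\dot z={}&-k(z+k\nu)+\Phi(y+\nu,\hat v)-\Phi(y,v)\\
&+(H(y+\nu)-H(y))J^{-1}\tau.
\end{align*}
The upper derivative of $|z|$ is therefore at most $-\lambda|z|+C_1(1+|\tau|)|\nu|$ for a constant $C_1$. Finally,
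\[
\hat\omega-\omega=W(y+\nu)(z+k\nu)+(W(y+\nu)-W(y))v,
\]
and $z(0)$ is uniformly bounded when $\xi(0)=0$. This proves \eqref{eq:robust}.
\end{pf}

By Fact~\ref{fact:hopf}, every sensor with four components gives the same reading at two different attitudes. The angular velocity can therefore be estimated from strictly fewer measurements than the attitude.

\section{Three measurements}\label{sec:three}

\subsection{A lower bound for every inertia}

For $R_0\in\SO$, $|u|=1$ and $0<\epsilon\le\omega_M$, consider the opposite spins
\begin{equation}\label{eq:spins}
R_\pm(t)=R_0e^{\pm\epsilon tu_\times},\qquad \omega_\pm=\pm\epsilon u.
\end{equation}
Both are motions, and they have the same torque $\tau=\epsilon^2u\times Ju$.

\begin{thm}\label{th:three}
Assume A.1--A.2. A sensor with $p\le3$ admits neither an exponential observer nor a robustly exponential estimator.
\end{thm}

\begin{pf}
Let $R_0$ maximize the first component of $h$. The first row of $G(R_0)$ vanishes, so $G(R_0)u=0$ for some unit vector $u$. The function $s\mapsto h(R_0e^{su_\times})-h(R_0e^{-su_\times})$ is smooth, periodic and odd, and its derivative vanishes at zero. The outputs of \eqref{eq:spins} thus satisfy
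\begin{equation}\label{eq:cubic}
|y_+(t)-y_-(t)|\le C_0(\epsilon t)^3.
\end{equation}

Suppose that an exponential observer exists, and start it at $\Theta(R_0,0)$ for both spins. Then $|z_\pm(0)|=O(\epsilon)$. By \eqref{eq:uges}, its states remain in a compact set independent of $\epsilon$, and $|\hat\omega_\pm(t)-\omega_\pm|\le C_1\epsilon e^{-\lambda t}$. Fix $T$ with $C_1e^{-\lambda T}\le1/2$. Then $|\hat\omega_+(T)-\hat\omega_-(T)|\ge\epsilon$. But \eqref{eq:cubic} and Gronwall's inequality show that this difference is $O(\epsilon^3)$, a contradiction.

Suppose next that \eqref{eq:robust} holds, and take $t$ large and $\epsilon=t^{-2}$. On $[0,t]$, the signal $y_+$ is the exact output of one spin. It is also the output of the other spin with a noise of size at most $C_0t^{-3}$. Hence $2t^{-2}\le2Ce^{-\lambda t}+O(t^{-3})$, which is false for large $t$.
\end{pf}

Theorems~\ref{th:four} and~\ref{th:three} show that the least number of measurements is four.

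\subsection{A lower bound for every estimator}

The outputs in \eqref{eq:cubic} need not be equal, so a sufficiently sensitive estimator might still separate them. To exclude this, we construct motions whose data agree exactly.

\begin{thm}\label{th:slow}
For every sensor $h$ with $p\le3$ there is a proper linear subspace $\mathcal N_h$ of the symmetric $3\times3$ matrices with the following property. If A.1--A.3 hold and $J\notin\mathcal N_h$, then
\begin{equation}\label{eq:liminf}
\liminf_{t\to\infty}\,t\,\mathcal E(t)>0.
\end{equation}
\end{thm}

The proof uses two lemmas.

\begin{lem}\label{lem:scale}
Suppose that two solutions of \eqref{eq:plant} on $[0,t_1]$, $t_1>0$, have the same torque, the same output and different final angular velocities. Then \eqref{eq:liminf} holds.
\end{lem}

\begin{pf}
Equations \eqref{eq:plant} are invariant under
\[
(R,\omega,\tau)(s)\mapsto\big(R(\epsilon s),\,\epsilon\omega(\epsilon s),\,\epsilon^2\tau(\epsilon s)\big).
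\]
For $\epsilon=t_1/t$ and large $t$, this produces two motions on $[0,t]$ with the same data. Their final velocities differ by a fixed nonzero vector times $1/t$. On one of them, any estimator errs by at least half of that difference.
\end{pf}

\begin{lem}\label{lem:torque}
Let two attitude curves have $C^1$ angular velocities $\omega$ and $\omega+c$, and put $w=\omega+c/2$. They have the same torque if and only if
\begin{equation}\label{eq:same}
J(\dot c+\omega\times c)=w\times Kc.
\end{equation}
\end{lem}

\begin{pf}
Subtracting the Euler equations gives the condition $J\dot c=(Jc)\times w+(Jw)\times c$. Add $J(\omega\times c)=J(w\times c)$ to both sides, and use
\[
J(w\times c)+(Jw)\times c+w\times Jc=(\tr J)\,w\times c.
\]
This identity is immediate in principal axes.
\end{pf}

\begin{pf}
(Theorem~\ref{th:slow}.) By appending zero components we may assume $p=3$.

\emph{Step 1: a local symmetry of the sensor.} There is an orientation-reversing diffeomorphism $\sigma$ between two nonempty open subsets of $\SO$ such that $h\circ\sigma=h$.

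Indeed, suppose first that $h$ has rank three somewhere. Its image then has interior points, and by Sard's theorem it contains a regular value. A map from the closed oriented manifold $\SO$ to $\RR^3$ has degree zero. This value therefore has two preimages whose Jacobian determinants have opposite signs, and the inverse function theorem gives $\sigma$. Otherwise, apply the constant rank theorem near a point of maximal rank. It gives coordinates in which $h$ does not depend on the last one, and $\sigma$ is the reflection of that coordinate.

If a curve $R$ has angular velocity $\omega$, write that of $\sigma(R)$ as $\omega+A(R)\omega$. Since $\det(I+A)<0$, the matrix $A$ never vanishes. Restrict $\sigma$ to an open set $U$ on which $A$ has constant rank $\rho\in\{1,2,3\}$.

\emph{Step 2: the possible velocity differences.} The map $Q(R):=\sigma(R)R^T$ satisfies
\begin{equation}\label{eq:Q}
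\dot Q=Q\,(RA(R)\omega)_\times,
\end{equation}
so it has constant rank $\rho$. After shrinking $U$, its image is a submanifold. By \eqref{eq:Q}, the subspace $R\im A(R)$ is determined by the tangent space of this submanifold at $Q(R)$. Shrinking $U$ again, we obtain a smooth $(3-\rho)\times3$ matrix $N(Q)$ of full row rank such that
\[
c\in\im A(R)\iff N(Q(R))Rc=0.
\]
Let $\mathcal M\subset U\times\RR^3$ be the manifold of these pairs $(R,c)$. Fix $R_0\in U$ and write $A_0=A(R_0)$. None of these choices involves $J$.

\emph{Step 3: equal torques.} We seek a smooth function $\omega(R,c)$ on an open part of $\mathcal M$ such that
\begin{equation}\label{eq:a}
A(R)\omega=c,
\end{equation}
and such that the vector field defined by $\dot R=R\omega_\times$ and \eqref{eq:same} is tangent to $\mathcal M$. Along this field, the derivative of $Rc$ is $RJ^{-1}(w\times Kc)$. Given \eqref{eq:a}, tangency therefore means
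\begin{equation}\label{eq:b}
\begin{aligned}
&N(Q)RJ^{-1}\big((\omega+c/2)\times Kc\big)\\
&\qquad=-\big(\mathrm dN(Q)[Q(Rc)_\times]\big)Rc.
\end{aligned}
\end{equation}
The right side does not involve $\omega$. Thus \eqref{eq:a}--\eqref{eq:b} is an affine system of $\rho+(3-\rho)$ equations for $\omega\in\RR^3$. It has a unique smooth solution near $(R_0,c_0)\in\mathcal M$ provided that
\begin{equation}\label{eq:inj}
q\in\ker A_0,\quad q\times Kc_0\in J\im A_0\quad\Longrightarrow\quad q=0.
\end{equation}

\emph{Step 4: choice of $c_0\ne0$.} If $\rho=3$, any $c_0\neq0$ satisfies \eqref{eq:inj}, and we set $\mathcal N_h=\{0\}$.

If $\rho=2$, write $\ker A_0=\RR q$ and $\im A_0=n^\perp$. Suppose that \eqref{eq:inj} fails for every nonzero $c_0\perp n$. For all such $c_0$,
\[
0=n^TJ^{-1}(q\times Kc_0)=c_0^TK\big((J^{-1}n)\times q\big).
\]
Hence $(J^{-1}n)\times q=\mu K^{-1}n$ for some $\mu$. The inner product with $J^{-1}n$ gives $\mu=0$, because $JK\succ0$. Then $Jq$ is parallel to $n$. It suffices to take $\mathcal N_h=\{J:n\times Jq=0\}$.

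If $\rho=1$, let $c_0$ span $\im A_0$. Suppose that $q\times Kc_0=\mu Jc_0$ with $0\neq q\in\ker A_0$. The inner product with $Kc_0$ gives $\mu=0$. Then $Kc_0$ is parallel to $q$, so $A_0Kc_0=0$. It suffices to take $\mathcal N_h=\{J:A_0Kc_0=0\}$.

These subspaces are proper. A symmetric matrix can send a given nonzero vector to any vector, and $J\mapsto K$ is a linear bijection, with inverse $J=((\tr K)I-K)/2$.

\emph{Step 5: conclusion.} For $J\notin\mathcal N_h$, follow the vector field from $(R_0,c_0)$ for a time short enough that $c\ne0$. By \eqref{eq:a}, the curves $R$ and $\sigma(R)$ have angular velocities $\omega$ and $\omega+c$. They have the same output by Step 1 and the same torque by Lemma~\ref{lem:torque}. Lemma~\ref{lem:scale} completes the proof.
\end{pf}

\subsection{The rate $1/t$ is attained}

\begin{thm}\label{th:attained}
Assume A.1--A.3. There is a sensor with $p=3$, depending on $J$, for which \eqref{eq:liminf} holds and
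\[
\mathcal E(t)\le 4\pi/t\qquad\text{for all }t>0.
\]
\end{thm}

The sensor will consist of the row $r_1$ and one scalar function. Two motions with the same $r_1$ and the same torque turn out to drift apart at a constant rate. The scalar function will prevent this drift from running through two full turns. Its profile comes from a variant of the mountain-climbing problem, see \cite{Whi66}, in which the distance between the climbers has to increase.

\begin{lem}\label{lem:climb}
Let $\delta=1/100$. There is a smooth function $\phi:\RR/\mathbb Z\to\RR$ for which no continuous $x:[0,1]\to\RR/\mathbb Z$ satisfies
\[
|\phi(x(s)+s)-\phi(x(s))|\le\delta\qquad\text{for all }s\in[0,1].
\]
\end{lem}

\begin{pf}
Let $\phi_0$ be the continuous periodic function with $\phi_0(x)=x$ on $[3\delta,1]$ that interpolates linearly the values $1,\frac13,\frac23,3\delta$ at $0,\delta,2\delta,3\delta$. Choose a smooth $\phi$ within $\delta$ of $\phi_0$. Along a path as in the statement, the values of $\phi_0$ at $x(s)$ and $x(s)+s$ differ by at most $3\delta$.

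For $s\in[0.1,0.9]$, these two points are at distance at least $0.1$ on the circle. They cannot both lie in $[0,3\delta]$, and they cannot both lie in $[3\delta,1]$. Exactly one of them therefore lies in $[0,3\delta]$, and by connectedness it is always the same one. Call its position $a(s)$. The other point is at $a(s)+s$ or at $a(s)+1-s$. In the second case, replace the parameter $s$ by $1-s$. In both cases we obtain
\[
|\phi_0(a(s))-s|\le6\delta,\qquad s\in[0.1,0.9].
\]
This forces $a(0.1)>2\delta$ and $a(0.9)<\delta$. Hence there are $s_1<s_2$ with $a(s_1)=2\delta$ and $a(s_2)=\delta$. But then $s_1\ge\frac23-6\delta>\frac13+6\delta\ge s_2$, a contradiction.
\end{pf}

\begin{pf}
(Theorem~\ref{th:attained}.) \emph{Step 1: the sensor.} Choose disjoint closed discs $D_1,D_2\subset\mathbb S^2$ with centres $o_1,o_2$. If $K$ is not a multiple of $I$, choose them so that $r\mapsto r^TKr$ has disjoint ranges on them. Let $\chi_i:\mathbb S^2\to[0,1]$ be smooth, zero near $o_i$, and equal to one outside $D_i$.

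Put $Z_s:=\exp(2\pi s\,e_{1\times})$. The map $R\mapsto r_1$ is a principal circle bundle for the action $R\mapsto Z_sR$. It is trivial over the contractible set $\mathbb S^2\setminus\{o_i\}$. There is thus a smooth angle $\theta_i(R)\in\RR/\mathbb Z$, defined for $r_1\ne o_i$, with
\[
\theta_i(Z_sR)=\theta_i(R)+s.
\]
Take $\phi$ and $\delta$ from Lemma~\ref{lem:climb}. Choose $\eta>0$ with $2\eta\max|\phi|\le\delta$, and then an integer $\ell\ge1$ with $\max|\phi'|\le\ell\eta\delta$. Define
\begin{align*}
\varphi(R)&:=\chi_1(r_1)\,\phi(\theta_1(R))+\eta\,\chi_2(r_1)\,\phi(\ell\theta_2(R)),\\
h(R)&:=e^{\varphi(R)}r_1\in\RR^3,
\end{align*}
where each term of $\varphi$ is extended by zero. The sensor $h$ is smooth, and its value determines $r_1$ and $\varphi$.

\emph{Step 2: motions with the same data.} Let $R$ and $R'$ be motions on $[0,t]$ with the same output and torque. They share the row $r:=r_1$, so $R'=Z_sR$ for a real $C^2$ function $s$ of time. Their velocities differ by $c=2\pi\dot s\,r$. Since $\dot r=r\times\omega=r\times w$, equation \eqref{eq:same} becomes
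\[
\ddot s\,Jr=\dot s\;w\times Kr.
\]
The inner product with $Kr$ gives $\ddot s=0$.

If $\dot s\ne0$, it follows that $w$ is parallel to $Kr$, and
\[
\tfrac{d}{dt}\,r^TKr=2(Kr)^T(r\times w)=0.
\]
When $K$ is a multiple of $I$, $r$ itself is constant. In either case the path of $r$ avoids at least one of the two discs.

\emph{Step 3: the upper bound.} Suppose that $|\dot s|t\ge2$. After subtracting an integer from $s$, its range contains $[0,1]$, and we can use $s$ as the parameter along the motions. We have $\varphi(Z_sR)=\varphi(R)$. If $r$ avoids $D_1$, then $\chi_1=1$ and
\[
|\phi(\theta_1+s)-\phi(\theta_1)|\le2\eta\max|\phi|\le\delta
\]
for $s\in[0,1]$. If $r$ avoids $D_2$, then $\chi_2=1$ and
\[
|\phi(\ell\theta_2+\ell s)-\phi(\ell\theta_2)|\le s\max|\phi'|/\eta\le\delta
\]
for $\ell s\in[0,1]$. Both cases contradict Lemma~\ref{lem:climb}. Hence $|c|<4\pi/t$. An estimator that returns the final velocity of any motion consistent with the data therefore has error at most $4\pi/t$.

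\emph{Step 4: the lower bound.} Choose $R_0$ so that $u=R_0^Te_1$ is a principal axis of $J$. The curve $Z_{\alpha(t)}R_0$ then has velocity $2\pi\dot\alpha u$ and torque $2\pi\ddot\alpha Ju$. Put $F(\alpha):=\varphi(Z_\alpha R_0)$. The equation
\[
F(\alpha+s)=F(\alpha)
\]
has a smooth solution $\alpha(s)$ on some interval. This is clear if $F$ is constant. Otherwise the periodic function $F$ takes some regular value with slopes of both signs, and the implicit function theorem applies. Taking $s$ as time, the curves $Z_{\alpha(s)}R_0$ and $Z_{\alpha(s)+s}R_0$ satisfy the hypothesis of Lemma~\ref{lem:scale}.
\end{pf}

\section{Linear measurements}\label{sec:linear}

A sensor is \emph{linear} if it is the restriction of a linear map $h:\RR^{3\times3}\to\RR^p$. The basic example is a \emph{single-axis reading} $a^TRb$, the component of an inertial vector $a$ along a body axis $b$. Let
\[
\mathcal C:=\{Ru_\times: R\in\SO,\ |u|=1\}
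\]
be the set of normalized essential matrices.

\begin{thm}\label{th:linear}
Assume A.1--A.2, and let $h$ be linear.
\begin{enumerate}
\item[(a)] If $\ker h$ does not meet $\mathcal C$, then $h$ is regular and \eqref{eq:obs} is an exponential observer. Otherwise $\mathcal E(t)=\omega_M$ for all $t>0$.
\item[(b)] The least $p$ for which the first case occurs is five. It is attained by the single-axis readings
\begin{equation}\label{eq:five}
\begin{gathered}
R_{11},\qquad R_{12},\qquad e_3^TRb_0,\\
(3e_3-e_2)^TRb_+,\qquad(3e_3+e_2)^TRb_-,
\end{gathered}
\end{equation}
where $b_0=(2,0,1)^T$ and $b_\pm=(1,\pm1,1)^T$.
\item[(c)] Among linear sensors that involve only $r_1$ and $r_2$, the least such $p$ is six.
\end{enumerate}
\end{thm}

\cite{ALST17} show that four equations $a_j^TEb_j=0$ have a solution in $\mathcal C$, under a mild genericity condition. Their Example 3.1 gives five equations without one, verified by computer. The proof below covers any four linear equations, and \eqref{eq:five} can be checked by hand.

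\begin{pf}
(a) For $|u|=1$, Rodrigues' formula gives
\begin{equation}\label{eq:chord}
R_0e^{su_\times}-R_0e^{-su_\times}=2\sin s\;R_0u_\times.
\end{equation}
Any two distinct rotations have the form $R_0e^{\pm su_\times}$ with $0<s\le\pi/2$. Moreover, $G(R)u=h(Ru_\times)$. If $\ker h$ misses $\mathcal C$, then $h$ is thus an injective immersion, hence an embedding. The map $G\circ h^{-1}$ extends smoothly from the compact submanifold $h(\SO)$, so $h$ is regular.

If instead $h(R_0u_\times)=0$, then by \eqref{eq:chord} the spins \eqref{eq:spins} with $\epsilon=\omega_M$ have identical data. Hence $\mathcal E(t)\ge\omega_M$, and the estimate $\hat\omega=0$ gives equality.

(b) In the first case $h$ is injective on $\SO$, so $p\ge5$ by Fact~\ref{fact:hopf}. Suppose that all the readings \eqref{eq:five} vanish on $E=Ru_\times\in\mathcal C$, and let $x_1^T,x_2^T,x_3^T$ be the rows of $E$. The matrix
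\[
B=\begin{bmatrix}0&-1&0\\1&0&1\\0&2&0\end{bmatrix}
\]
satisfies $b_0^TB=0$ and $b_\pm^TB=\pm b_\pm^T$, and $b_0,b_+,b_-$ form a basis. The five equations therefore say that
\[
x_1=\kappa e_3\ \text{ for some }\kappa,\qquad 3x_3=Bx_2.
\]
If $\kappa=0$, the identity $EE^T=I-(Ru)(Ru)^T$ gives $Ru=\pm e_1$ and $|x_2|=|x_3|=1$. This is impossible, since the Frobenius norm of $B$ is $\sqrt7<3$.

If $\kappa\ne0$, then $Eu=0$ gives $u\perp e_3$. With $m=e_3\times u$, write
\[
x_2=\alpha m+\gamma e_3,\qquad x_3=\beta m+\gamma'e_3.
\]
The matrix $E$ is isometric on $u^\perp$, so $Em=(0,\alpha,\beta)^T$ and $Ee_3=(\kappa,\gamma,\gamma')^T$ are orthonormal. Hence $\alpha^2+\beta^2=1$, and $(\gamma,\gamma')$ is a multiple of $(-\beta,\alpha)$ of length at most one. In particular $|\gamma|\le|\beta|$. Projecting $3x_3=Bx_2$ onto $e_3^\perp$ gives
\[
3\beta m=-\alpha u+\gamma e_2.
\]
The inner product with $m$ yields $3|\beta|\le|\gamma|\le|\beta|$. Thus $\beta=\gamma=0$, and then $\alpha=0$, a contradiction.

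(c) The matrices in $\mathcal C$ have rank two, so none has two zero rows. The six entries of $r_1,r_2$ therefore suffice.

If $p\le5$, then $h$ annihilates some nonzero pair of rows $(x_1,x_2)$. After scaling,
\[
x_1x_1^T+x_2x_2^T=v_1v_1^T+\mu v_2v_2^T,
\]
with $v_1,v_2$ orthonormal and $0\le\mu\le1$. Complete the pair to a matrix $E\in\ker h$ with third row $x_3=\sqrt{1-\mu}\,v_2$. Then $E^TE=I-uu^T$ for $u=v_1\times v_2$. Both $E$ and $u_\times$ vanish on $u$ and are isometric on $u^\perp$. Hence $E=Ru_\times$ for some rotation $R$, and $\ker h$ meets $\mathcal C$.
\end{pf}

The six signals used by \cite{Sar16} thus admit no linear reduction that preserves convergence, although the nonlinear map \eqref{eq:h4} reduces them to four.

\section{Conclusions--Perspectives}

With known inertia, torque and speed bound, a locally Lipschitz, uniformly globally exponential angular velocity observer needs exactly four smooth scalar functions of the attitude. It needs five if they are linear, and six if they are linear in two rows. The number four counts the signals delivered to the observer. For hardware made of single-axis vector sensors, the relevant number is five.

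Three questions are left open. We do not know whether the exceptional subspace in Theorem~\ref{th:slow} can be removed, although Theorem~\ref{th:three} has no such exception. The estimator of Theorem~\ref{th:attained} uses the whole record, and we have not realized its rate by a finite-dimensional observer. Finally, our lower bounds apply to one or two measurements, but they do not decide whether $\mathcal E(t)$ can then tend to zero at all.

\end{document}
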